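# A Robust Zero-Sum Game with Dimension-Free Label Complexity under Shifts of Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what label queries can achieve for distributionally robust learning that random labeled examples cannot. We consider data with independent features and an adversary who may change the distribution of every feature, subject to a total budget $K$ on the second moment or the maximum of the density ratio. The learner may query any combination of feature values. We show that the robust risk of any model with loss in $[0,1]$ can be estimated within $\epsilon$ from $\mathrm{poly}(K/\epsilon)$ labels, whatever the number of features, their ranges, and the label distribution. A zero-sum game played on these queries minimizes the robust risk of bounded Lipschitz convex losses over a bounded domain with a number of labels that depends on no dimension. In contrast, a passive learner needs $\Omega(kN)$ labels for $k$ features with $N$ values each under the second-moment budget, and no finite number suffices for two continuous features. We also characterize the passive side for arbitrary uncertainty sets: a one-parameter hinge-loss problem is passively learnable exactly when the set is totally bounded in total variation. As a by-product, the cut norm of a bounded tensor of any order can be estimated from $\mathrm{poly}(1/\epsilon)$ entries.

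## 1 Introduction

A passive learner receives labeled examples at random, while an active learner chooses which labels to obtain. For the average loss, this choice can improve the rate of learning, but every class of finite VC dimension is learnable without it. Zhu et al. [1] proposed to aim active learning at a different target: the largest weighted conditional loss over a set of weights. Their learner and their query rule are the two players of a zero-sum game. They prove convergence under a well-specified logistic model and sharp-minimum conditions. Their analysis leaves open what the queries gain over passive sampling.

The answer depends on the set of weights. The set in [1] is a divergence ball, which lets the adversary treat every example separately. For the 0-1 loss with deterministic labels, the resulting risk is a monotone function of the ordinary error [2]. To distinguish a model that fails on a subpopulation from one whose errors are scattered, the set needs structure. A basic structured choice lets the distribution of each feature change while the features remain independent. Such *product shifts* include mean shifts of a standard Gaussian and conditioning on an intersection of events about single features. However, this set has at least one parameter per feature, and infinitely many for a continuous feature.

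We show that passive learners must pay for these parameters and active learners need not. Our contributions are as follows.

- **Dimension-free active learning.** Suppose the features are independent, the loss lies in $[0,1]$, and any point can be queried. Then $\mathrm{poly}(K/\epsilon)$ labels estimate the worst risk over all product shifts of budget $K$ (Theorem 1). This gives a dimension-free learner for Lipschitz convex losses on bounded domains, and a learner with $d\cdot\mathrm{poly}(K/\epsilon)$ labels for VC dimension $d$ (Theorem 2).
- **A characterization of passive learning.** For every uncertainty set, a one-parameter problem is passively learnable if and only if the set is totally bounded. Quantitatively, $m$ examples suffice at accuracy $\epsilon$ only if the metric entropy at scale $O(\sqrt\epsilon)$ is $O(m^2/\epsilon)$ (Theorem 3).
- **An unbounded separation.** For product shifts, passive learning needs arbitrarily many labels as the feature ranges grow, even with deterministic labels (Theorem 4).

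Thus, for robust risks, queries can decide whether learning is possible at all. Our results concern the number of labels. The polynomial has a large degree, and we do not claim that the adversary's move can be computed in time polynomial in $K/\epsilon$.

## 2 Related Work

We group the closest work by the kind of uncertainty set it treats.

For *divergence balls* with observed losses, sample and gradient complexities are studied in [3, 4, 5]. We take from Levy et al. [4] the idea of letting the adversary reweight only a mini-batch. When only the covariates are reweighted, as in [1], the conditional loss is unobserved, and Duchi et al. [6] use smoothness assumptions to handle it.

For *finitely many distributions*, the optimal sample complexity is nearly linear in their number plus the VC dimension [7, 8]. Active versions are studied in [9, 10]. Bounds in terms of the number of distributions do not cover product shifts.

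For *structured shifts*, Thams et al. [11] evaluate parametric shifts through a second-order approximation. Ghosh and Lam [12] optimize over a fixed number of independent simulation inputs after replacing each input by sampled support points. Our Lemma 3 uses the same discretization.

Our techniques are closest to *property testing*. The cut norm of a tensor of fixed order can be estimated from a random subtensor [13]. Correlation with juntas on the cube, and with low-dimensional functions of a Gaussian, can be estimated without dependence on the ambient dimension [14, 15]. Random grouping of coordinates comes from junta testing [16]. Blais and Yoshida [17] characterize the Boolean properties testable from constantly many random samples, which is the closest precedent for Theorem 3. To our knowledge, no earlier bound for product shifts or the cut norm is independent of both the number of coordinates and their ranges.

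## 3 A Crossover Game for Robust Learning

Subsection 3.1 sets up the problem, and subsection 3.2 gives the algorithm. Subsection 3.3 states the main results, and subsection 3.4 discusses extensions and limits. All proofs are in the Supplement.

### 3.1 Preliminaries and The Basic Idea

Let $\mu$ be a distribution on a standard Borel space $\mathcal X$. A *density* is a function $r\ge0$ with $\mathrm E_\mu r=1$. For a set $\mathcal P$ of densities and a loss $\ell(\mathbf w;x,y)\in[0,1]$, define

$$\Phi_{\mathcal P}(f)=\sup_{r\in\mathcal P}\mathrm E_\mu[rf],\qquad \mathcal R(\mathbf w)=\Phi_{\mathcal P}\big(\bar\ell(\mathbf w;\cdot)\big),\qquad \bar\ell(\mathbf w;x)=\mathrm E_{Y|x}\,\ell(\mathbf w;x,Y).$$

The *excess risk* of a learner with output $\widehat{\mathbf w}$ is $\mathrm E\,\mathcal R(\widehat{\mathbf w})-\inf_{\mathbf w\in\Omega}\mathcal R(\mathbf w)$. A passive learner receives i.i.d. labeled examples. An active learner draws unlabeled examples from $\mu$ and may query any $x\in\mathcal X$, and each query returns an independent draw from $P(Y|x)$. We assume that all suprema are measurable. The letters $c,C$ denote positive absolute constants.

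**Assumption 1.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ and $\mu=\mu_1\otimes\dots\otimes\mu_k$.

Fix one of the two costs $\mathrm{cost}(r)=\mathrm E\,r^2$ and $\mathrm{cost}(r)=\|r\|_\infty$. The product shifts of budget $K\ge1$ are

$$\mathcal P_K=\Big\{r(x)=\prod_{i=1}^k r_i(x_i):\ \text{each } r_i \text{ is a density and } \mathrm{cost}(r)\le K\Big\}.$$

With $k=1$, a uniform pool, the first cost and $K=1+\rho$, minimizing $\mathcal R$ is problem (4) of [1] with the squared Euclidean distance. Under either cost, $\mathcal P_K$ contains the conditional distribution on every box $A_1\times\dots\times A_k$ of mass at least $1/K$.

Our passive lower bounds use the *bias problem*, in which $Y\in\{\pm1\}$, $\Omega=[0,1]$, and the loss $(1-wy)/2$ is half the hinge loss. There we allow the learner to output any function $g:\mathcal X\to[-1,1]$, with loss $(1-yg(x))/2$.

The set $\mathcal P_K$ is large because there are many features and because each has many values. To remove the first obstacle, we group the features at random into $B$ blocks and let the adversary change each block arbitrarily. This gives the adversary many more strategies, but we prove that it barely changes the value of the game. To remove the second obstacle, we replace each block by $s$ sampled values. The remaining game has only $sB$ parameters.

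### 3.2 The Algorithmic Framework

Given $\epsilon\in(0,1)$, put $\xi=\epsilon/9$ and

$$D=\Big\lceil2\log_2\frac K\xi\Big\rceil,\qquad \tau=c\Big(\frac{\xi^2}{K^3}\Big)^7,\qquad B=\Big\lceil\frac{D^2K^4}{\tau^2\xi^4}\Big\rceil,$$

$$s=\Big\lceil K\Big(\frac{6BK}{\xi}\Big)^4\Big\rceil,\qquad\Lambda=\frac K\xi,\qquad m=\Big\lceil\frac{C\Lambda^2sB}{\xi^2}\Big\rceil .$$

Let $\mathcal G$ be the set of product densities of cost at most $K$ on the uniform grid $[s]^B$.

---

**Algorithm 1** The Crossover Game

1. **Input:** $\mathbf w_1\in\Omega$, step size $\eta$
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Draw a uniformly random map $\pi:[k]\to[B]$ and independent unlabeled *parents* $x^1,\dots,x^s\sim\mu$
4. &emsp;Draw $\mathbf j_1,\dots,\mathbf j_m$ independently and uniformly from $[s]^B$
5. &emsp;Form $z_l$ by copying feature $i$ from parent number $\mathbf j_l(\pi(i))$, and query its label $y_l$
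6. &emsp;Choose $R\in\mathcal G$ maximizing $\sum_l p_l(R)\,\ell(\mathbf w_t;z_l,y_l)$, where $p_l(R)=\min\{R(\mathbf j_l),\Lambda\}/m$
7. &emsp;Update $\mathbf w_{t+1}=\Pi_\Omega\big[\mathbf w_t-\eta\sum_lp_l(R)\nabla\ell(\mathbf w_t;z_l,y_l)\big]$
8. **end for**
9. **Output:** $\widehat{\mathbf w}=\sum_{t=1}^T\mathbf w_t/T$

---

Here $\Pi_\Omega$ is the Euclidean projection and $\nabla\ell$ is a subgradient. We call Steps 3–5 a *crossover batch*. Each query has marginal distribution $\mu$, and no query depends on a label. The entire gain over passive learning comes from the feature values that different queries share. The distributions $\mu_i$ need not be known.

### 3.3 Theoretical Analysis

We first show that one batch approximates the robust risk.

**Theorem 1.** *Let Assumption 1 hold, with either cost. Suppose that a query at $x$ returns an independent value in $[0,1]$ with mean $f(x)$. If $v_1,\dots,v_m$ are the values returned on a crossover batch, then*

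$$\mathrm E\,\Big|\max_{R\in\mathcal G}\sum_{l=1}^mp_l(R)v_l-\Phi_{\mathcal P_K}(f)\Big|\le\epsilon .$$

*The batch size satisfies $m\le(2K/\epsilon)^C$.*

**Remark:** The function $f$ is only assumed to be measurable. The worst shift may move all $k$ features slightly, so there need not be a small set of relevant features.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal P=\mathcal P_K$, with either cost. The following hold for every $P(Y|x)$.*

*(a) Let $\Omega$ be compact and convex, and let $\ell\in[0,1]$ be convex in $\mathbf w$ with subgradients of norm at most $G$. For suitable $T$ and $\eta$, Algorithm 1 has excess risk at most $3\epsilon$ and uses at most $\big(1+G^2\mathrm{diam}(\Omega)^2\big)(2K/\epsilon)^C$ labels.*

*(b) For the 0-1 loss and a class of VC dimension $d\ge1$, minimizing the average of the maxima in Step 6 over independent batches gives excess risk at most $3\epsilon$ with at most $d\,(2K/\epsilon)^C$ labels.*

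Next we turn to passive learning, without Assumption 1. Let $H_{\mathcal P}(\delta)$ be the logarithm of the least number of $L^1(\mu)$ balls of radius $\delta$, centered in $\mathcal P$, that cover $\mathcal P$.

**Theorem 3.** *Let $\mathcal P$ be any nonempty set of densities, known to the learner.*

*(a) Suppose that a passive learner with $m$ examples has excess risk at most $\epsilon\le1/100$ on the bias problem for every $P(Y|x)$. Then*

$$H_{\mathcal P}(25\sqrt\epsilon)\le Cm^2/\epsilon .$$

*(b) If $H_{\mathcal P}(\epsilon)<\infty$, then finitely many passive examples give excess risk at most $6\epsilon$ for every $P(Y|x)$. This holds for the bias problem (with $d=1$) and for the 0-1 loss over any class of VC dimension $d$. If also $\mathrm E\,r^2\le K$ on $\mathcal P$, then $O\big(K^2(d+H_{\mathcal P}(\epsilon))/\epsilon^4\big)$ examples suffice.*

*In particular, the bias problem is passively learnable to every accuracy if and only if $\mathcal P$ is totally bounded in $L^1(\mu)$.*

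**Remark:** So a set that is passively learnable in this sense can be approximated by a finite list of distributions. Part (a) uses noisy labels, and one might hope to escape it by labeling each example several times. For product shifts this does not help.

**Theorem 4.** *There are $c,\epsilon_0>0$ with the following property. Fix $K\ge2$, and let $\mu$ be uniform on $[N]^k$ with $k\ge2$ and $N$ even. Put $M=\lfloor k/2\rfloor N$ for the second-moment cost and $M=N$ for the maximum cost. If $M$ is large enough in terms of $K$, then any passive learner with excess risk at most $\epsilon_0$ on the bias problem over $\mathcal P_K$, for all deterministic labelings, needs $cM$ examples. For two non-atomic features, no finite number suffices.*

**Remark:** The bias problem satisfies the conditions of Theorem 2(a). For fixed $K$ and accuracy $\epsilon_0$, its active label complexity is therefore $O(1)$ in all these cases.

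### 3.4 Implementation and Extension

**The cost of a round.** Step 6 is a non-convex problem in $sB$ variables, whose size depends only on $K$ and $\epsilon$. The other steps copy $mk$ feature values, evaluate $m$ losses and gradients, and compute one projection.

**Dependent features.** Suppose the data are a known function of independent latent variables that the learner can set, as in a generative model or a simulator. Since $f$ is arbitrary, Theorems 1 and 2 apply to product shifts of the latent variables. They also cover mixtures of product shifts, because passing to the convex hull does not change $\Phi_{\mathcal P}$.

**Tensors of arbitrary order.** The cut norm of $f$ is $\sup|\mathrm E[f1_A]|$, taken over boxes $A=A_1\times\dots\times A_k$.

**Corollary 5.** *Under Assumption 1, the cut norm of any $f:\mathcal X\to[-1,1]$ can be estimated with expected error $\epsilon$ from $(2/\epsilon)^C$ non-adaptive queries, independently of $k$ and of the sets $\mathcal X_i$.*

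**Smaller sets can be harder.** The target value changes with the uncertainty set, so Theorem 1 does not pass to subsets of $\mathcal P_K$.

**Proposition 6.** *Let $\mu$ be uniform on $\{\pm1\}^k$. Let $\mathcal P$ consist of the product densities with $\mathrm E\,r^2\le2$ and at most $2\sqrt k$ non-constant factors. For large $k$, estimating $\Phi_{\mathcal P}(f)$ with expected error $1/100$ for every $f:\mathcal X\to[0,1]$, from Bernoulli labels of mean $f(x)$, requires more than $\frac13\log_2k$ queries, even if they are adaptive.*

## 4 Conclusions

We have shown that passive robust learning must pay for the metric entropy of the uncertainty set. For product shifts of independent features, a zero-sum game on crossover queries avoids this cost entirely. It remains open to find the optimal dependence on $K$ and $\epsilon$, and to characterize the uncertainty sets that admit dimension-free active learning.

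# Supplement

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Besides symmetrization, contraction and the bounded differences inequality, we use the following facts.

- **Efron–Stein decomposition** [18]. On a product space, $f=\sum_{S\subseteq[k]}f_S$ with orthogonal terms. The term $f_S$ depends only on the coordinates in $S$ and integrates to zero in each of them.
- **VC bound** [19]. For a family of sets $A$ of VC dimension $d\ge1$, fixed points $z_l$, numbers $|c_l|\le2$ and independent random signs $\sigma_l$, we have $\mathrm E\sup_A|\sum_{l\le m}\sigma_lc_l1_A(z_l)|\le C\sqrt{dm}$.
- **Sudakov's inequality** [19]. If $g_1,\dots,g_n$ are $\delta$-separated in a Euclidean space and $\Gamma$ is a standard Gaussian vector, then $\delta\sqrt{\ln n}\le C\,\mathrm E\max_a\langle\Gamma,g_a\rangle$.
- **Ekeland's principle** [22]. Let $\Psi$ be continuous and bounded below on a closed subset of a Banach space, with $\Psi(u_0)\le\inf\Psi+\Delta$. For each $\lambda>0$ there is $u$ within distance $\lambda$ of $u_0$ such that $\Psi(u')\ge\Psi(u)-(\Delta/\lambda)\,\mathrm{dist}(u,u')$ for all $u'$.

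## A Proof of Theorem 1

Both costs are multiplicative over independent factors and do not increase under conditional expectation. Both satisfy $\mathrm{cost}(r)\ge\mathrm E\,r^2\ge1$.

For a density $R$ on a product space, define its linear part $L(R)=\sum_i(\mathrm E[R|x_i]-1)$. By orthogonality, $\|L(R)\|^2\le\mathrm{cost}(R)-1$.

The first lemma replaces a cheap density by a product density with almost the same linear part.

**Lemma 1.** *If $\mathrm{cost}(R)=1+a$ with $a\le1/4$, there is a product density $r$ with $\mathrm{cost}(r)\le1+a$ and $\|L(r)-L(R)\|^2\le Ca^{8/7}$.*

*Proof.* We may assume $a>0$. In both cases we use $e^{a/(1+a)}\le1+a$.

For the second-moment cost, let $\lambda=(1+a)^{-1/2}$ and $r_i=1+\lambda(\mathrm E[R|x_i]-1)\ge0$. Then $\mathrm{cost}(r)\le\exp(\lambda^2\|L(R)\|^2)\le1+a$. Moreover $\|L(r)-L(R)\|^2\le(1-\lambda)^2a\le a^3$.

For the maximum cost, let $W=1+a-R\in[0,1+a]$ and $W_i=\mathrm E[W|x_i]$. Then

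$$\mathrm EW=a,\qquad L(R)=-\sum_i(W_i-a),\qquad\sum_i\|W_i-a\|^2\le\mathrm EW^2\le2a .$$

Put $\theta=a^{3/14}\ge2a$ and $A_i=\{W_i>\theta\}$. Chebyshev's inequality gives $p:=\sum_i\Pr(A_i)\le8a/\theta^2=8a^{4/7}$. The count $Z=\sum_i1_{A_i}$ satisfies $Z\le1+\binom Z2$, and $\mathrm E\binom Z2\le p^2/2$ by independence. Hence

$$\sum_i\mathrm E[W_i1_{A_i}]=\mathrm E[WZ]\le a+p^2 .$$

Define

$$\lambda=\frac{a}{(1+a)(a+p^2)},\qquad U_i=\lambda W_i1_{A_i}\in[0,1],\qquad r_i=1+\mathrm EU_i-U_i .$$

Each $r_i$ is a density, and $\mathrm{cost}(r)\le\exp(\sum_i\mathrm EU_i)\le1+a$.

The difference $L(r)-L(R)$ is the sum over $i$ of the centered versions of

$$W_i-a-U_i=(W_i-a)1_{A_i^c}+(1-\lambda)W_i1_{A_i}-a1_{A_i}.$$

We bound the three resulting sums separately. The third has variance at most $a^2p$. Since $1-\lambda\le a+p^2/a=O(a^{1/7})$, the second has variance at most $2(1-\lambda)^2(a+p^2)=O(a^{9/7})$.

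Let $S$ be the first centered sum and let $v=\mathrm ES^2$. Its terms are independent and bounded by $\theta$, so $\mathrm ES^4\le3v^2+\theta^2v$. Also

$$\mathrm E[WS]=\sum_i\mathrm E[(W_i-a)^21_{A_i^c}]\ge v .$$

Hölder's inequality now gives $v^4\le(\mathrm EW^{4/3})^3\,\mathrm ES^4\le2a^3(3v^2+\theta^2v)$. Therefore $v=O(a^{3/2}+a\theta^{2/3})=O(a^{8/7})$. ∎

Write $\Phi=\Phi_{\mathcal P_K}(f)$. Given $\pi$, a *block density* is a density $R=\prod_{b\le B}R_b$ of cost at most $K$, where $R_b$ is any density on the features in $\pi^{-1}(b)$. Let $\Phi_\pi$ be the supremum of $\mathrm E[Rf]$ over block densities.

**Lemma 2.** *For every $\pi$ we have $\Phi_\pi\ge\Phi$. Moreover $\mathrm E_\pi\Phi_\pi\le\Phi+6\xi$.*

*Proof.* Every member of $\mathcal P_K$ is a block density, which gives the first claim. For the second, fix a block density $R$ and put $\kappa_b=\mathrm{cost}(R_b)$. Then

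$$1+\sum_b(\kappa_b-1)\le\prod_b\kappa_b\le K.\tag{1}$$

*Step 1: discarding interactions inside blocks.* Split $f=g+f'+f''$ by its Efron–Stein terms:

- $g$ collects the sets $S$ with $|S|\le D$ on which $\pi$ is injective;
- $f'$ collects the sets with $|\pi(S)|>D$;
- $f''$ collects the rest.

Expand $R=\sum_{J\subseteq[B]}\prod_{b\in J}(R_b-1)$. The term indexed by $J$ involves only sets $S$ with $\pi(S)=J$. The terms with $|J|>D$ have total squared norm at most

$$2^{-D}\prod_b\big(1+2\,\mathrm{Var}R_b\big)\le2^{-D}K^2\le\xi^2 .$$

Since $\|f'\|\le1$ and $\|R\|\le\sqrt K$, every block density satisfies

$$|\mathrm E[R(f-g)]|\le\xi+\sqrt K\,\|f''\|.\tag{2}$$

If $S$ contributes to $f''$, then two of its first $\min\{|S|,D+1\}$ elements fall in the same block. This has probability at most $D^2/B$, so $\mathrm E_\pi\|f''\|^2\le D^2/B$.

*Step 2: expensive blocks.* Let $I_i=\sum_{S\ni i,\,|S|\le D}\|f_S\|^2$, so that $\sum_iI_i\le D$. In each nonempty block choose a *leader* with the largest $I_i$. Let $Q_b$ be the sum of $I_i$ over the other features of block $b$, and let $Q^*=\max_bQ_b$.

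For a non-leader $i$ we have $I_i^2\le I_iI_{\mathrm{leader}}$. Thus $Q_b^2$ is at most the sum of $I_iI_j$ over ordered pairs $i\ne j$ in block $b$. Summing over $b$ gives $\mathrm E_\pi(Q^*)^2\le D^2/B$.

Call $b$ *expensive* if $\kappa_b>1+\tau$. By (1) there are at most $K/\tau$ such blocks. In each of them, replace $R_b$ by its conditional expectation given the leader. Call the result $\tilde R=\prod_b\tilde R_b$.

This operation deletes exactly the Efron–Stein terms of $R$ that contain a non-leader of an expensive block. The corresponding terms of $g$ have total squared norm at most $KQ^*/\tau$. Hence

$$|\mathrm E[(R-\tilde R)g]|\le K\sqrt{Q^*/\tau}.\tag{3}$$

*Step 3: cheap blocks.* In every other block, apply Lemma 1 to $R_b$. Together with the single-feature factors from Step 2, this gives a product density $r=\prod_br^{(b)}$ with $\mathrm{cost}(r^{(b)})\le\kappa_b$. In particular, $r\in\mathcal P_K$.

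Let $L_b=L(\tilde R_b)$ and $E_b=L(r^{(b)})-L_b$. Lemma 1 and (1) give

$$e:=\sum_b\|E_b\|^2\le C\tau^{1/7}K .$$

For $t\in[0,1]$, put $L_b^t=L_b+tE_b$ and $A_t=\prod_b(1+L_b^t)$. Each set contributing to $g$ meets each block at most once. It follows that $\mathrm E[\tilde Rg]=\mathrm E[A_0g]$ and $\mathrm E[rg]=\mathrm E[A_1g]$.

By convexity, $\|L_b^t\|^2\le\kappa_b-1$. Independence of the blocks, Cauchy–Schwarz and (1) then give

$$\Big\|\frac{dA_t}{dt}\Big\|^2\le K\Big[\sum_b\|E_b\|^2+\Big(\sum_b|\langle E_b,L_b^t\rangle|\Big)^2\Big]\le Ke\Big(1+\sum_b\|L_b^t\|^2\Big)\le K^2e .$$

Since $\|g\|\le1$, the choice of $\tau$ yields

$$|\mathrm E[(\tilde R-r)g]|\le K\sqrt e\le\xi.\tag{4}$$

Now apply (2) to both $R$ and $r$, add (3) and (4), and take the supremum over $R$:

$$\Phi_\pi\le\Phi+3\xi+2\sqrt K\,\|f''\|+K\sqrt{Q^*/\tau}.$$

The last two terms have expectations at most $2D\sqrt{K/B}\le2\xi$ and $K\tau^{-1/2}(D^2/B)^{1/4}\le\xi$. ∎

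Given $\pi$ and the parents, each $\mathbf j\in[s]^B$ defines a point $z(\mathbf j)$ as in Step 5. Let $\Phi_{\rm grid}=\max_{R\in\mathcal G}\mathrm E_{\mathbf j}[R(\mathbf j)f(z(\mathbf j))]$.

**Lemma 3.** *For every $\pi$, the expectation of $|\Phi_{\rm grid}-\Phi_\pi|$ over the parents is at most $\xi$.*

*Proof.* Replace the distributions of the blocks by their $s$ parent values, one block at a time. By Assumption 1, the parent values in different blocks are independent. It suffices to show that each replacement changes the value by at most $\xi/B$ in expectation, conditionally on the earlier replacements.

Let $x$ denote the current block and $u$ all other blocks. For a density $Q$ on $u$ that is a product over blocks and has cost at most $K$, put $f_Q(x)=\mathrm E_u[Q(u)f(x,u)]\in[0,1]$. The factor of the current block then has budget $\kappa=K/\mathrm{cost}(Q)\in[1,K]$. By the standard dual formulas [3, 20], the supremum of $\mathrm E[R_bf_Q]$ over densities of cost at most $\kappa$ equals

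$$\inf_{t\in\mathbb R}\big\{t+\sqrt\kappa\,\|(f_Q-t)_+\|\big\}\qquad\text{or}\qquad\inf_{t\in\mathbb R}\big\{t+\kappa\,\mathrm E(f_Q-t)_+\big\}\tag{5}$$

for the two costs respectively. The replacement only changes the expectation $\mathrm E$ over $x$ in (5) to the empirical mean $\hat{\mathrm E}$.

Let $\Delta=\sup_{Q,t}|(\mathrm E-\hat{\mathrm E})(f_Q-t)_+|\le1$. In this supremum it suffices to take $t\in[0,1]$. We have $f_Q(x)=\langle Q,f(x,\cdot)\rangle$ with $\|Q\|\le\sqrt K$ and $\|f(x,\cdot)\|\le1$. Symmetrization and contraction therefore give

$$\mathrm E\Delta\le4(\sqrt K+1)/\sqrt s\le8\sqrt{K/s}.$$

The second expression in (5) changes by at most $K\Delta$. For the first, only $t\le1$ matters. The identity $(f_Q-t)_+^2=2\int_t^1(f_Q-t')_+\,dt'$ shows that the squared norm changes by at most $2(1-t)\Delta$.

- If $t\ge-1$, the norm changes by at most $2\sqrt\Delta$.
- If $t<-1$, both norms are at least $|t|$, so they differ by at most $(1-t)\Delta/|t|\le2\sqrt\Delta$.

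In all cases the value changes by at most $2K\sqrt\Delta$. Its expectation is at most $6K(K/s)^{1/4}\le\xi/B$. ∎

*Proof of Theorem 1.* Consider a finite product set whose factors have $a$ elements in total. For a product density $R$ and $t>0$, taking logarithms shows that $\{R>t\}$ is a halfspace in the one-hot encoding. (A zero factor is represented by a sufficiently negative weight.) These sets therefore have VC dimension at most $a+1$. Since $\min\{R,\Lambda\}=\int_0^\Lambda1\{R>t\}\,dt$, the VC bound gives

$$\mathrm E_\sigma\sup_R\Big|\frac1m\sum_{l\le m}\sigma_lc_l\min\{R(z_l),\Lambda\}\Big|\le C\Lambda\sqrt{a/m}\qquad(|c_l|\le2).\tag{6}$$

Truncation removes mass at most

$$\mathrm E(R-\Lambda)_+\le\mathrm ER^2/(4\Lambda)\le K/(4\Lambda).\tag{7}$$

Given $\pi$ and the parents, the pairs $(\mathbf j_l,v_l)$ are i.i.d. Apply symmetrization, (6) with $a=sB$, and (7). They show that the batch maximum differs from $\Phi_{\rm grid}$ by at most $2\xi$ in expectation. With Lemmas 2 and 3, the total expected error is at most $9\xi=\epsilon$. The bound on $m$ follows from the parameter choices. ∎

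## B Proofs of Theorem 2 and Corollary 5

*Proof of Theorem 2.* Let $J_t(\mathbf w)\in[0,\Lambda]$ be the maximum in Step 6 for batch $t$ and model $\mathbf w$. Theorem 1 gives $|\mathrm EJ_t(\mathbf w)-\mathcal R(\mathbf w)|\le\epsilon$ for every fixed $\mathbf w$.

(a) Each $J_t$ is convex, and Step 7 uses a subgradient of $J_t$ of norm at most $\Lambda G$. With $\eta=\mathrm{diam}(\Omega)/(\Lambda G\sqrt T)$, online gradient descent [21] guarantees, for all $\mathbf w\in\Omega$,

$$\sum_t\big(J_t(\mathbf w_t)-J_t(\mathbf w)\big)\le\Lambda G\,\mathrm{diam}(\Omega)\sqrt T .$$

Batch $t$ is independent of $\mathbf w_t$, and $\mathcal R$ is convex. Hence the excess risk is at most $2\epsilon+\Lambda G\,\mathrm{diam}(\Omega)/\sqrt T$. Take $T=\lceil(\Lambda G\,\mathrm{diam}(\Omega)/\epsilon)^2\rceil$.

(b) Given the batches, Sauer's lemma shows that the vector $(J_t(h))_{t\le T}$ takes at most $(eTm/d)^d$ values as $h$ ranges over the class. Symmetrization gives

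$$\mathrm E\sup_h\Big|\frac1T\sum_tJ_t(h)-\mathrm EJ_1(h)\Big|\le C\Lambda\sqrt{\frac{d\ln(eTm/d)}{T}} .$$

This is at most $\epsilon/2$ for some $T=O\big(d\Lambda^2\epsilon^{-2}\ln(m\Lambda/\epsilon)\big)$. The excess risk is then at most $3\epsilon$. ∎

*Proof of Corollary 5.* Use the maximum cost, and let $b=\sup_A\mathrm E[f1_A]\ge0$ over boxes. If $r\in\mathcal P_{1/\alpha}$, then $\alpha r$ is a product of $[0,1]$-valued functions, hence a mixture of indicators of boxes. So $\alpha\Phi_{\mathcal P_{1/\alpha}}(f)\le b$.

Conversely, let $A$ be a box of mass $u\ge\epsilon$, and let $\alpha\in(u-\epsilon,u]$ be a multiple of $\epsilon$. The density $1_A/u$ shows that $\alpha\Phi_{\mathcal P_{1/\alpha}}(f)\ge\mathrm E[f1_A]-\epsilon$. A box of smaller mass has $\mathrm E[f1_A]\le\epsilon$.

Thus $b$ is within $\epsilon$ of the maximum of zero and these at most $1/\epsilon$ values. Estimate each of them by applying Theorem 1 to $(1+f)/2$ with accuracy $\epsilon^2$. Repeat for $-f$ and rescale $\epsilon$. ∎

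## C Proof of Theorem 3

For the bias problem, write $\nu(x)=\mathrm E[Y|x]$ and $V(\phi)=\inf_{r\in\mathcal P}\mathrm E[r\phi]$. A predictor $g$ has robust risk $(1-V(g\nu))/2$. So excess risk at most $\epsilon$ means

$$\mathrm E\,V(\hat g\nu)\ge\max\{0,V(\nu)\}-2\epsilon.\tag{8}$$

From the output $\hat g$, define the statistic $\psi=1-V(\hat g)=\sup_{r\in\mathcal P}\mathrm E[r(1-\hat g)]\in[0,2]$. For every $r\in\mathcal P$,

$$V(\hat g\nu)\le\mathrm E[r\nu]+\|\nu\|_\infty\,\psi.\tag{9}$$

*Proof of (a).* Let $F(\nu)$ be the expectation of $\psi$, on the ball $\|\nu\|_\infty\le1/2$ of $L^\infty(\mu)$. We show that every $r\in\mathcal P$ is close to a gradient of $-F/2$, and then that the set of gradients has small entropy.

*Step 1: the gradient.* Let $\bar\psi(x_1,\dots,x_m;t)$ be the expectation of $\psi$ when the examples are $x_1,\dots,x_m$, in random order, and their labels are independent with means $t_1,\dots,t_m$. This function is affine in each $t_j$. Bessel's inequality for the labels gives $\sum_j(1-t_j^2)(\partial_j\bar\psi)^2\le\mathrm{Var}\,\psi\le1$. Therefore

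$$\sum_j(\partial_j\bar\psi)^2\le4/3\qquad\text{on }[-1/2,1/2]^m.\tag{10}$$

For $z=(x_2,\dots,x_m)$ and $t\in\{\pm1/2\}^{m-1}$, put $u_{z,t}(x)=\partial_1\bar\psi(x,z;\cdot,t)$. This does not depend on the first mean.

Draw $z\sim\mu^{m-1}$, and then draw independent $t_j\in\{\pm1/2\}$ with means $\nu(x_j)$. By symmetry and multi-affinity, the derivative of $F$ at $\nu$ is represented by the function $\nabla F(\nu)=m\,\mathrm E_{z,t}u_{z,t}$. By symmetry and (10),

$$m\,\mathrm E_{z,t}\|u_{z,t}\|^2\le4/3.\tag{11}$$

*Step 2: every density is almost a gradient.* Fix $r\in\mathcal P$ and let $\Psi(\nu)=F(\nu)/2+\mathrm E[r\nu]$. By (8) and (9), $\Psi\ge-2\epsilon$ on the ball. At the constant function $\nu_0=\sqrt\epsilon$, (8) gives $F(\nu_0)\le2\sqrt\epsilon$. Hence $\Psi(\nu_0)\le\inf\Psi+3\sqrt\epsilon$.

Apply Ekeland's principle with $\lambda=1/4$. The resulting $\nu$ lies in the interior of the ball, so we may differentiate in every direction. This yields

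$$\|r+\nabla F(\nu)/2\|_{L^1}\le12\sqrt\epsilon.\tag{12}$$

*Step 3: counting gradients.* Take $n$ gradients that are $\sqrt\epsilon$-separated in $L^2$, and let $\Gamma$ be a standard Gaussian vector in their span. Put

$$\zeta(z)=\max_t\frac{|\langle\Gamma,u_{z,t}\rangle|}{\|u_{z,t}\|},$$

with $0/0=0$. This is the largest absolute value of $2^{m-1}$ Gaussians of variance at most one, so $\mathrm E_\Gamma\zeta(z)^2\le Cm$. By Cauchy–Schwarz and (11),

$$\langle\Gamma,\nabla F(\nu)\rangle\le m\,\mathrm E_{z,t}\big[\|u_{z,t}\|\zeta(z)\big]\le\sqrt{4m/3}\,\big(\mathrm E_z\zeta(z)^2\big)^{1/2}.$$

The right side does not depend on $\nu$ and has expectation $O(m)$. Sudakov's inequality gives $\ln n\le Cm^2/\epsilon$.

A maximal separated set, together with (12), covers $\mathcal P$ by $L^1$ balls of radius $12.5\sqrt\epsilon$. Moving the centers into $\mathcal P$ at most doubles the radius. ∎

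*Proof of (b).* Take an $\epsilon$-cover of size $e^{H_{\mathcal P}(\epsilon)}$. Choose $\Lambda$ so that $\mathrm E(r-\Lambda)_+\le\epsilon$ for each center $r$. By (7), $\Lambda=K/\epsilon$ works when $\mathrm E\,r^2\le K$.

Estimate the robust risk of a model by the maximum, over centers, of its empirical loss weighted by $\min\{r,\Lambda\}$. For the bias problem it suffices to compare $w=0$ and $w=1$, since $\mathcal R$ is affine on $[0,1]$.

The VC bound, bounded differences and a union bound over centers show that the expected uniform error is at most

$$2\epsilon+C\Lambda\sqrt{(d+H_{\mathcal P}(\epsilon))/m}.$$

Choose $m$ so that the last term is at most $\epsilon$, and output a minimizer of the estimate. ∎

## D Proof of Theorem 4

Put $q=M/N$, $n=N^k\ge M^2$, $\phi=q^{-1/2}$, $\gamma=1/200$ and $\epsilon_0=\gamma^2/8$. We may assume $m\le M/4$. All $o(1)$ terms refer to $M\to\infty$ with $K$ fixed.

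*Two random labelings.* Pair up the elements of $[N]$. For each $i\le2q$, let $\sigma_i:[N]\to\{\pm1\}$ give the two members of each pair opposite signs, independently at random. Define

$$a_\sigma(x)=\sin\Big(\phi\sum_{i\le q}\sigma_i(x_i)\Big),\qquad b_\sigma(x)=\sin\Big(\phi\sum_{q<i\le2q}\sigma_i(x_i)\Big).$$

Draw a labeling $y:[N]^k\to\{\pm1\}$ with independent entries, and then keep it fixed. In the *null* case the entries have mean $\gamma$. In the *planted* case, given $\sigma$, they have mean $\gamma-a_\sigma b_\sigma/2$. Inequalities (8) and (9) hold with $\nu=y$.

*The statistic $\psi$ is small in the null case.* Apply symmetrization, (6) and (7) to all $n$ points, with $\Lambda$ growing slowly. Since $kN/n\to0$, we get $\mathrm E\,V(y)\ge\gamma-o(1)$.

Let $\hat r$ attain $V(\hat g)$. Given the learner's view, the unseen labels have mean $\gamma$, and the seen points have $\hat r$-mass at most $\sqrt{Km/n}$. Thus $\mathrm E\,V(\hat gy)\le\gamma\,\mathrm E\,V(\hat g)+o(1)$. With (8), this gives $\mathrm E\psi\le\gamma/4+o(1)$.

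*It is larger in the planted case.* The density $r=\prod_{i\le2q}(1+\phi\sigma_i(x_i)/3)$ has second moment at most $e^{2/9}$. Its maximum is $16/9$ when $q=1$. So $r\in\mathcal P_K$ for either cost. Moreover

$$\mathrm E[ra_\sigma]=\mathrm E[rb_\sigma]=\mathrm{Im}\Big(\cos\phi+\mathrm i\frac\phi3\sin\phi\Big)^q\ge\frac17 .$$

Indeed, the power has modulus at least $(1-\frac1{2q})^q\ge\frac12$, and its argument $q\arctan(\frac\phi3\tan\phi)$ lies in $[0.3,0.52]$.

The functions $a_\sigma$ and $b_\sigma$ are independent under $r$. So $\mathrm E[ry]$ has mean at most $\gamma-1/98\le-\gamma$. By (8) and (9), $\mathrm E\psi\ge\gamma-2\epsilon_0$.

Since $\psi\in[0,2]$, the two laws of the sample must be at total variation distance at least $\gamma/4$ for large $M$.

*The two laws are close.* A point is drawn twice with probability at most $m^2/M^2$. Up to this error, we may treat the sampled labels as independent given $\sigma$.

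For an independent copy $\sigma'$, let $A=\langle a_\sigma,a_{\sigma'}\rangle$ and $A'=\langle b_\sigma,b_{\sigma'}\rangle$. These are independent and identically distributed. The $\chi^2$ divergence of the planted law from the null law satisfies

$$1+\chi^2=\mathrm E\Big(1+\frac{AA'}{4(1-\gamma^2)}\Big)^m.$$

With $\rho_i=\langle\sigma_i,\sigma_i'\rangle$, a direct computation gives

$$2A=\prod_{i\le q}(\cos^2\phi+\rho_i\sin^2\phi)-\prod_{i\le q}(\cos^2\phi-\rho_i\sin^2\phi).$$

Thus $A$ is an odd function of $M/2$ independent signs, and changing one sign changes $A$ by at most $4/M$. Bounded differences give $\mathrm E\,e^{tA}\le e^{t^2/M}$ for all real $t$. Therefore

$$1+\chi^2\le\mathrm E\,e^{m^2A'^2/M}\le(1-4m^2/M^2)^{-1/2}.$$

The last step uses $e^{ux^2}=\mathrm E\,e^{\sqrt{2u}\,\Gamma x}$ for a standard normal $\Gamma$. The total variation distance is hence $O(m/M)$, which forces $m\ge cM$.

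*Non-atomic features.* Split each of the two features into $N$ cells of equal mass, and use labelings that are constant on the product cells. Averaging a product density over cells preserves membership in $\mathcal P_K$, so the benchmark equals that on $[N]^2$. Averaging $\hat g$ over cells does not increase its robust risk. A learner for the non-atomic problem thus gives a learner on $[N]^2$ with the same sample size for every even $N$, which is impossible. ∎

## E Proof of Proposition 6

Let $f(x)=(1+\sin(v\cdot x))/2$. The coordinates of $v$ are independent, equal to $\pm(pk)^{-1/2}$ with probability $p/2$ each, and zero otherwise. We compare $p=1$ with $p=k^{-1/2}$.

If $p=1$, the conditional mean of $\sin(v\cdot x)$ given any $2\sqrt k$ coordinates has $L^2$ norm $O(k^{-1/4})$. Hence $\Phi_{\mathcal P}(f)\le1/2+o(1)$.

If $p=k^{-1/2}$, then $v$ has $(1+o(1))\sqrt k$ nonzero entries with probability $1-o(1)$. In that event $r=\prod_i(1+v_ix_i/2)$ lies in $\mathcal P$, and $\mathrm E[re^{\mathrm iv\cdot x}]\to e^{-1/2+\mathrm i/2}$. Hence $\Phi_{\mathcal P}(f)\ge0.64$ for large $k$. An estimator with expected error $1/100$ would therefore distinguish the two cases with constant advantage.

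Fix the randomness of an estimator that makes $q$ queries. Given $v$, the probability of each of its $2^q$ answer sequences is a linear combination of functions $e^{\mathrm iv\cdot\theta}$ with $\theta\in[-q,q]^k$. The absolute values of the coefficients sum to at most one. For both values of $p$,

$$\mathrm E\,e^{\mathrm iv_i\theta_i}=1-\frac{\theta_i^2}{2k}+O(q^4k^{-3/2}).$$

Multiplying over $i$ and summing over answer sequences bounds the total variation distance between the two cases by $O(2^qq^4/\sqrt k)$. This is $o(1)$ when $q\le\frac13\log_2k$. ∎
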